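# Learning with Many Parties: The Communication Cost of Agnostic Classification

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study agnostic learning when a sample is split adversarially among $k$ parties, who pay for every bit or example they broadcast. Kane, Livni, Moran and Yehudayoff left open how this cost depends on the excess error $\varepsilon$, even for two parties and half-planes. We determine it for half-planes, up to logarithmic factors, for all $2\le k\le\varepsilon^{-2}$. It is $k\varepsilon^{-4/3}$ for deterministic protocols, $k^{1/3}\varepsilon^{-4/3}$ for randomized proper ones, and $k^{1/2}\varepsilon^{-1}$ for randomized improper ones. The first two results extend to tight bounds in every dimension. For any class with growth function $O(m^d)$, we give an improper protocol of cost $\tilde O(k^{2/(d+3)}\varepsilon^{-2(d+1)/(d+3)})$, and we show that these exponents are optimal once $k\ge\varepsilon^{-(d-1)/(d+1)}$.

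## 1 Introduction

Suppose that several hospitals want to agree on a classifier that is nearly as accurate on their combined records as the best member of a class $\mathcal H$. Their patients may have little in common, so a rule that suits one hospital can fail at the next. A safe approach is for each to publish a summary from which the error of every hypothesis can be estimated. This looks wasteful, since they need only one good classifier.

Meister and Nietert (2021) met the same tension when estimating the median of an adversarial sequence from threshold queries. They planted many independent coins in a CDF, and then appended samples that moved the median onto a random coin. Finding one quantile thereby became as hard as learning the whole CDF.

We carry this idea to distributed learning, where the role of the CDF is played by the error as a function of the hypothesis. It shows that proper and deterministic learners cannot improve on the safe approach. A randomized improper learner can, because many biased coins may be combined into a classifier that beats all of $\mathcal H$. We quantify how much this saves.

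### 1.1 Problem Description

We use the model of Kane et al. (2019), with $k$ parties and a shared blackboard. Party $j$ holds a possibly empty list $S_j$ of examples in $X\times\{0,1\}$, and $S$ is their concatenation. The lengths of the lists are public; otherwise they can be announced with $O(k\log|S|)$ bits.

At each step, one party writes a bit or one of its own examples. The speaker and the final output $f:X\to\{0,1\}$ are determined by the board and by public random coins. The *cost* is the worst-case number of items written. Computation is free.

A protocol is an *$\varepsilon$-learner* for $\mathcal H\subseteq\{0,1\}^X$ if, on every input,
$$\operatorname{err}_S(f)\le\min_{h\in\mathcal H}\operatorname{err}_S(h)+\varepsilon$$
with probability at least $3/4$. It is *proper* if always $f\in\mathcal H$.

We say that $\mathcal H$ has *growth exponent* $d\in\{1,2,\dots\}$ if it induces $O(m^d)$ patterns on any $m$ points. Classes of VC dimension $d$ are examples, as are halfspaces in $\mathbb R^d$. Throughout, $\mathcal H$ is fixed, $\varepsilon$ is sufficiently small, and $2\le k\le\varepsilon^{-2}$. Constants may depend on $\mathcal H$, and tildes hide powers of $\log(1/\varepsilon)$.

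### 1.2 Summary of Contributions

| Protocols | Half-planes | Worst class of growth exponent $d$ |
|---|---|---|
| Deterministic, proper or not | $k\,\varepsilon^{-4/3}$ | $k\,\varepsilon^{-2d/(d+1)}$ |
| Randomized proper | $k^{1/3}\varepsilon^{-4/3}$ | $k^{1/(d+1)}\varepsilon^{-2d/(d+1)}$ |
| Randomized improper | $k^{1/2}\varepsilon^{-1}$ | $k^{2/(d+3)}\varepsilon^{-2(d+1)/(d+3)}$ (†) |

Every entry except (†) is tight up to logarithmic factors for all $k$ in our range. Entry (†) is an upper bound for all these $k$. When $k\ge\varepsilon^{-(d-1)/(d+1)}$, it is tight up to a factor $\varepsilon^{\eta}$ for every $\eta>0$. For smaller $k$ our lower bound is roughly $k/\varepsilon$, and we do not claim tightness. All lower bounds allow unlimited interaction.

Section 3 proves the last row and then the first. Section 4 treats proper learning. The first two rows are attained by halfspaces in $\mathbb R^d$.

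### 1.3 Related Work

In the realizable case, distributed boosting has cost logarithmic in $1/\varepsilon$ (Balcan et al., 2012; Daumé III et al., 2012). Similar guarantees hold if one accepts a constant multiple of the optimal error (Chen et al., 2016), or if the best hypothesis makes very few mistakes (Filmus et al., 2022).

The closest work is Kane et al. (2019), who consider deterministic two-party protocols. They prove a lower bound of $\tilde\Omega(1/\varepsilon)$ for singletons and an upper bound of $\tilde O(\varepsilon^{-2d/(d+1)})$ for VC dimension $d$. They ask whether this dependence on $\varepsilon$ is tight, even for half-planes. A recent preprint (arXiv:2612.31662) studies a spatial notion of communication for agnostic halfspace learning; we have not compared its results with ours.

Huang and Yi (2014) give discrepancy-based upper and lower bounds for computing an $\varepsilon$-approximation among $k$ parties. That task yields the error of every hypothesis, so its lower bounds do not apply to learning. Its upper bounds do, and we claim no novelty for the upper bounds in our first two rows. The rate $\sqrt k/\varepsilon$ is familiar from distributed heavy hitters and quantiles (Woodruff and Zhang, 2012).

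Several of our tools are borrowed. Lemma 3 is a version of the hide-and-seek bounds of Shamir (2014) and Braverman et al. (2016). Our deterministic argument resembles the strong fooling sets of Chakrabarti and Kale (2016). Lemma 8 uses Radon inversion as in the theory of shallow networks (Ongie et al., 2020; Mao et al., 2024). Our protocol uses random sign sketches (Charikar et al., 2002) and a mixture modelled on the exploration distributions of contextual bandits (Agarwal et al., 2014).

## 2 Preliminaries

Let $\mu(x)$ be the number of copies of $(x,1)$ in $S$ minus the number of copies of $(x,0)$, divided by $|S|$. We call $\langle f,\mu\rangle=\sum_x f(x)\mu(x)$ the *gain* of $f$. The error of a classifier is a constant minus its gain, and $\|\mu\|_1\le1$. We write $\mathbb E_S$ for the average over $S$.

Three lemmas will be used repeatedly. Their proofs are in Appendix A.

**Lemma 1 (Reduction to Finite Classes).** *If $\mathcal H$ has growth exponent $d$, then at cost $\tilde O(1/\varepsilon)$ the parties can agree on a set $G_0\subseteq\mathcal H$ of size $\tilde O(\varepsilon^{-d})$ that contains an $\varepsilon/2$-optimal hypothesis with probability at least $0.99$.*

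**Lemma 2 (Reduction to Weights and Bits).** *Let $X_0\subseteq X$ be finite. Suppose party $j$ holds $a_j\in\mathbb R^{X_0}$ with $\|a_j\|_1\le1$, and let $\mu=\frac1k\sum_j a_j$. An $\varepsilon$-learner of cost $C$ yields a protocol using $O(C\log(2|X_0|))$ bits whose output has gain at least $\max_{h\in\mathcal H}\langle h,\mu\rangle-2\varepsilon$ with probability at least $3/4$. Determinism and properness are preserved.*

For the third lemma, party $j$ holds row $\sigma_j$ of a matrix $\sigma\in\{\pm1\}^{k\times N}$ with independent entries. Under $P_0$ all entries have mean $0$. Under $P_i$, the entries of column $i$ have mean $\delta\in(0,1/2]$ and the others have mean $0$. We write $\bar\sigma=\frac1k\sum_j\sigma_j$.

**Lemma 3 (Hidden Coin).** *Suppose a $C$-bit protocol outputs a list of at most $N/4$ indices that, for every $i\in[N]$, contains $i$ with probability at least $1/2$ under $P_i$. Then $C\ge N/(16\delta^2)$.*

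Let $L$ be a sufficiently large constant multiple of $\log(1/\varepsilon)$. The class $\mathcal H$ has finite VC dimension, hence finite dual VC dimension (Assouad, 1983). By the Sauer–Shelah lemma, we may assume that both $|G_0|$ and the number of distinct vectors $(h(x))_{h\in G_0}$ are at most $e^L$. "With high probability" means with probability $1-O(L^{-3})$.

Our protocols use two operations.

- *Evaluation.* The gain of a public function bounded by $M$ can be published to accuracy $\xi$ with $O(k\log(kM/\xi))$ bits, each party rounding its own contribution.
- *Sampling.* The public coins choose a uniform position in $S$, and its owner writes that example.

Fix at most $e^{3L}$ public functions $g:X\to[-1,1]$. By Bernstein's inequality, with high probability $m$ fresh examples estimate every $\mathbb E_Sg$ and every $\langle g,\mu\rangle$ to within
$$O\Big(\sqrt{L\,\mathbb E_S|g|/m}+L/m\Big).\tag{1}$$

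## 3 Improper Learning

We begin with protocols that may output any classifier.

### 3.1 Upper Bounds

Our protocol eliminates hypotheses in stages. Its main step measures far fewer quantities than there are hypotheses. Either these measurements determine all the gains, or they reveal a function whose gain is at least that of every hypothesis.

In the next lemma, $G$ is a subset of $G_0$, possibly with all its values flipped on a fixed subset of $X$.

**Lemma 4 (Estimate or Improve).** *Suppose $|\langle h,\mu\rangle|\le\gamma$ for all $h\in G$, where $\varepsilon/2\le\gamma\le1$. Let $F\subseteq G$ and $Y\subseteq X$ be nonempty and let $v\in\operatorname{conv}G$, all public, with $v\ge\rho\ge\varepsilon$ on $Y$. Using $\tilde O(k\sqrt{|F|/\rho})$ bits, with high probability the parties agree on one of the following:*

1. *a function $f:X\to[0,1]$ with $\langle f,\mu\rangle\ge\gamma$;*
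2. *estimates of $t_h=\langle h1_Y,\mu\rangle$ to within $\gamma/(16L)$, for all $h\in F$.*

**Proof.** Let $M=|F|$ and $\bar v=\frac12\big(v+\frac1M\sum_{h\in F}h\big)\in\operatorname{conv}G$. For $x\in Y$ put $c_x=(h(x))_{h\in F}$, and define
$$\mathcal K=\operatorname{conv}\{\pm3\gamma\,c_x/\bar v(x):x\in Y\}.$$
This polytope has at most $2e^L$ vertices. Since $\|c_x\|_2^2\le2M\bar v(x)$ and $\bar v(x)\ge\rho/2$, it lies in the ball of radius $R=6\gamma\sqrt{M/\rho}$.

Let $s=\lceil L^7\sqrt{M/\rho}\rceil$, and let $\Gamma$ be a public $s\times M$ matrix of independent uniform signs. Each entry of $\Gamma t$ is the gain of a public function. So $O(ksL)$ bits suffice to publish $y$ with $\|y-\Gamma t\|_2\le\gamma$.

*Case 1: $\operatorname{dist}(y,\Gamma\mathcal K)>\gamma$.* The parties choose a unit vector $\xi$ with $\langle\xi,y\rangle>\gamma+\max_{z\in\mathcal K}\langle\xi,\Gamma z\rangle$, and set $g=1_Y\sum_h(\Gamma^\top\xi)_h\,h$. Then
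$$\langle g,\mu\rangle=\langle\xi,\Gamma t\rangle>\max_{z\in\mathcal K}\langle\Gamma^\top\xi,z\rangle=3\gamma\max_{x\in Y}\frac{|g(x)|}{\bar v(x)}.$$
In particular $g\ne0$. Dividing $g$ by the last maximum gives $u$ with $|u|\le\bar v$ and $\langle u,\mu\rangle>3\gamma$. The function $f=(\bar v+u)/2$ takes values in $[0,1]$, and its gain is at least $(-\gamma+3\gamma)/2=\gamma$.

*Case 2: $\operatorname{dist}(y,\Gamma\mathcal K)\le\gamma$.* The parties choose $z\in\mathcal K$ with $\|y-\Gamma z\|_2\le\gamma$, so that $\|\Gamma(t-z)\|_2\le2\gamma$. The matrix deviation inequality (Liaw et al., 2017) states that for bounded $T\subset\mathbb R^M$ and a standard Gaussian vector $\mathbf g$,
$$\mathbb E\sup_{a\in T}\big|\|\Gamma a\|_2-\sqrt s\|a\|_2\big|\le O(1)\cdot\mathbb E\sup_{a\in T}|\langle\mathbf g,a\rangle|.$$
For $T=t-\mathcal K$, the expectation on the right is at most $\|t\|_2+2R\sqrt L$. By Markov's inequality and $\|t\|_2\le\|t-z\|_2+R$, with high probability
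$$\sqrt s\,\|t-z\|_2\le2\gamma+O(L^3)\big(\|t-z\|_2+R\sqrt L\big).$$
As $s\ge L^7$, this gives $\|t-z\|_2=O(L^{7/2}R/\sqrt s)$.

The parties now draw an independent sign matrix $\Gamma'$, publish $y'$ with $\|y'-\Gamma't\|_2\le\gamma$, and set
$$\hat t=z+\tfrac1s\Gamma'^\top(y'-\Gamma'z).$$
Up to a rounding term of at most $\gamma/\sqrt s$, the error $\hat t_h-t_h$ equals $\frac1s\sum_{i}\sum_{h'\ne h}\Gamma'_{ih}\Gamma'_{ih'}(t-z)_{h'}$. By Hoeffding's inequality, with high probability all these sums are
$$O\big(\|t-z\|_2\sqrt{L/s}\big)=O(L^4R/s)=O(\gamma/L^3).\qquad\blacksquare$$

**Theorem 5 (Improper Learning Upper Bound).** *Every class of growth exponent $d$ has an $\varepsilon$-learner of cost $\tilde O\big(k^{2/(d+3)}\varepsilon^{-2(d+1)/(d+3)}\big)$. Half-planes have one of cost $\tilde O(\sqrt k/\varepsilon)$.*

**Proof.** Fix a parameter $p\in[\varepsilon,1]$. We maintain a public set $G\subseteq G_0$ that contains a best member of $G_0$, and all of whose members have gain within $\gamma$ of that member's. Initially $G=G_0$ and $\gamma=1$. Each stage either halves $\gamma$ or ends the protocol. Once $\gamma\le\varepsilon/2$, we output any member of $G$.

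To start a stage, pick $h^\circ\in G$ and flip all labels and predictions on the set $\{h^\circ=1\}$. This preserves errors, and we undo it after the stage. Now $0\in G$, so $|\langle h,\mu\rangle|\le\gamma$ for all $h\in G$.

*Step 1: a mixture that covers every hypothesis.* Start with weights $\alpha_h=1/(2|G|)$. Let $v=\sum_h\alpha_hh$, and call $\ell_h=\mathbb E_S[h/(v+p)]$ the load of $h$. Repeat the following $T=\lceil\log_2|G|\rceil+2$ times. Estimate every load from $O(L/p)$ fresh examples, and double $\alpha_h$ whenever the estimate is at least $4T$.

By (1), applied to $ph/(v+p)$, each estimate has error at most $\ell_h/4+1$. So a doubled hypothesis has load at least $2T$, and every hypothesis with load above $8T$ is doubled. Since $\sum_h\alpha_h\ell_h\le1$, each repetition adds weight at most $1/(2T)$. The total weight therefore stays at most $1$, and $v\in\operatorname{conv}G$ because $0\in G$.

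Loads only decrease, and no weight can be doubled $T$ times without exceeding $1$. Hence all final loads are at most $8T$, which implies
$$\mathbb E_S\big[h\,1\{v<2\rho\}\big]=O(L\rho)\qquad\text{for all }h\in G,\ \rho\ge p.\tag{2}$$

*Step 2: layers.* Split $\{v\ge p\}$ into at most $L$ nonempty layers
$$Y=\{\rho\le v<2\rho,\ h^\circ=b\},\qquad\rho\in\{p,2p,4p,\dots\},\quad b\in\{0,1\}.$$
Draw a sample $U$ of $m=\lceil L/p\rceil$ examples. For each layer, let $F_Y\subseteq G$ contain one hypothesis for each pattern on $U\cap Y$. Let $h^Y\in F_Y$ be the one that agrees there with $h$, and set $\tilde h=\sum_Yh^Y1_Y$.

By (1), any two hypotheses that agree on $U\cap Y$ differ on mass $O(p)$ within $Y$. Together with (2), this gives $\mathbb E_S|h-\tilde h|=O(Lp)$ for all $h\in G$.

*Step 3: estimation.* Apply Lemma 4 to each layer with $F=F_Y$. Suppose first that every call returns estimates. Their sums give each $\langle\tilde h,\mu\rangle$ to within $\gamma/16$. By (1), a further $O(L^2p/\varepsilon^2)$ examples give each $\langle h-\tilde h,\mu\rangle$ to within $\gamma/16$.

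All gains are now known to within $\gamma/8$. Keeping the hypotheses whose estimate is within $\gamma/4$ of the largest restores the invariant for $\gamma/2$.

*Step 4: rounding.* Suppose instead that some call returns $f$. Its gain is at least that of every member of $G_0$. Let $J=2^a$ be the least power of two above $8/\varepsilon$. The classifiers $1\{f\ge i/J\}$, for $i\in[J]$, have average gain at least $\langle f,\mu\rangle-\varepsilon/8$.

Split this list in half, evaluate the average gain of each half to within $\varepsilon/(8a)$, and keep the half with the larger estimate. This lowers the average gain by at most $\varepsilon/(8a)$. After $a$ halvings one classifier remains, and we output it. It is $\varepsilon$-optimal for $\mathcal H$.

*Cost.* We used Lemma 1 and $O(L^2)$ high-probability events, so the protocol succeeds with probability at least $3/4$. Since $1/p\le1/\varepsilon\le p/\varepsilon^2$, its cost on these events is
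$$\tilde O\Big(k\max_Y\sqrt{|F_Y|/\rho}+p/\varepsilon^2\Big).$$
In general $|F_Y|=O(m^d)$ and $\rho\ge p$, which gives $\tilde O(kp^{-(d+1)/2}+p/\varepsilon^2)$. Taking $p=(k\varepsilon^2)^{2/(d+3)}$ proves the first claim.

For half-planes, $h^\circ$ is constant on each layer, so the flipped hypotheses are still half-planes there. By (1) and (2), each contains at most $j=O(mL\rho)$ points of $U\cap Y$. Half-planes cut only $O(mj)$ subsets of size at most $j$ from $m$ points (Clarkson and Shor, 1989). Thus $|F_Y|/\rho=\tilde O(p^{-2})$, and the cost is $\tilde O(k/p+p/\varepsilon^2)$. Take $p=\varepsilon\sqrt k$.

In both cases, the protocol aborts if it would exceed the stated cost. $\blacksquare$

### 3.2 Lower Bounds

An improper learner can succeed by finding a good hypothesis, or by combining the small advantages of many others. We build instances on which both are expensive. Define
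$$B=\min\big\{k/\varepsilon,\ k^{2/(d+3)}\varepsilon^{-2(d+1)/(d+3)}\big\}.$$
The second term attains the minimum exactly when $k\ge\varepsilon^{-(d-1)/(d+1)}$.

**Theorem 6 (Improper Learning Lower Bound).** *For every $d\ge1$ and $\eta>0$, there is a class of growth exponent $d$ for which every $\varepsilon$-learner has cost $\Omega(\varepsilon^\eta B)$. For singletons on an infinite domain, every $\varepsilon$-learner has cost $\tilde\Omega(\sqrt k/\varepsilon)$.*

**Proof Sketch.** We take many hypotheses of small density that are nearly independent, and every party attaches a private coin to each. A tilt of size $\delta$ moves the optimum onto one random coin. In the construction of Meister and Nietert, this move comes after the queries have been spent. Here the parties can keep talking, so we spread the tilt among all of them.

By Lemma 3, finding the tilted coin is expensive when $\delta$ is small. We also add a uniform bias toward the label $0$, proportional to $\delta$. This makes profiting from the other coins expensive when $\delta$ is large. Balancing the two gives $B$. The full proof is in Appendix B.

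Half-planes cut off every single point of a circle. An improper learner for half-planes is therefore also one for singletons.

**Corollary 7.** *The optimal cost of a randomized $\varepsilon$-learner for half-planes is $\tilde\Theta(\sqrt k/\varepsilon)$.*

### 3.3 A Lower Bound for Deterministic Protocols

Without randomness, improper outputs give no saving. To show this, we plant coins in the gains of halfspaces. For $w\in\mathbb R^d$ and $(x,t)\in\mathbb R^{d-1}\times\mathbb R$, let $h_w(x,t)=1\{t\le\langle w,(x,1)\rangle\}$. The next lemma is proved in Appendix C.

**Lemma 8 (Planting Coins).** *There is a constant $c_d>0$ with the following property. For an integer $K\ge1$, put $N=K^d$ and $\lambda=c_dK^{-(d+1)/2}$. There exist*

- *a set $X_0\subset\mathbb R^d$ of size $\operatorname{poly}(1/\varepsilon)$,*
- *weights $a_0\in\mathbb R^{X_0}$ and a linear map $\sigma\mapsto\nu_\sigma$ from $\mathbb R^N$ to $\mathbb R^{X_0}$,*
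- *a set $W\subset\mathbb R^d$ containing $0$, and functions $\psi_1,\dots,\psi_N:W\to[0,1]$ with disjoint supports, each attaining the value $1$,*

*such that for every $\sigma\in[-1,1]^N$:*

1. *$\|a_0+\nu_\sigma\|_1\le1$.*
2. *Every classifier $f$ has $\langle f,a_0\rangle\le1/4$, with equality if $f=h_w$ and $w\in W$.*
3. *Every halfspace that is $2\varepsilon$-optimal for $a_0+\nu_\sigma$ equals $h_w$ for some $w\in W$.*
4. *For all $w\in W$, $\big|\langle h_w-h_0,\nu_\sigma\rangle-\lambda\sum_i\sigma_i\psi_i(w)\big|\le\varepsilon$.*

**Theorem 9.** *Every deterministic $\varepsilon$-learner for halfspaces in $\mathbb R^d$ has cost $\tilde\Omega(k\varepsilon^{-2d/(d+1)})$. Every class of growth exponent $d$ has a deterministic proper $\varepsilon$-learner of cost $\tilde O(k\varepsilon^{-2d/(d+1)})$.*

**Proof.** Every sample has a subsample of size $\tilde O(\varepsilon^{-2d/(d+1)})$ that preserves all errors to within $\varepsilon/2$ (Matoušek et al., 1993). For the upper bound, each party writes one, as in Kane et al. (2019).

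For the lower bound, we may assume $k=2m$ by leaving one party empty. Take the largest $K$ with $\lambda>10\varepsilon$, so that $N=\Theta(\varepsilon^{-2d/(d+1)})$. Say that a party *holds* $\sigma$ if its weights are $a_0+\nu_\sigma$. For $\sigma_1,\dots,\sigma_m\in\{\pm1\}^N$, let the $j$th pair of parties hold $(\sigma_j,-\sigma_j)$.

Suppose the protocol from Lemma 2 uses at most $mN/2$ bits. Then at least $2^{mN/2}$ of these inputs share a transcript, and at least $mN/2$ of the entries $\sigma_{ji}$ vary among them. So for some $i$, the entry $\sigma_{ji}$ varies for at least $m/2$ values of $j$. For each such $j$, choose rows $\sigma_j^+$ and $\sigma_j^-$ that occur with this transcript and have $i$th entries $+1$ and $-1$.

Form one input by giving these pairs $(\sigma_j^+,-\sigma_j^-)$, and another by giving them $(\sigma_j^-,-\sigma_j^+)$. The other pairs keep any values that occur with the transcript. The inputs producing a given transcript form a product set, so both new inputs yield the same output $f$.

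Their pooled weights are $a_0+\nu_s$ and $a_0-\nu_s$, for some $s\in[-1,1]^N$ with $s_i\ge1/2$. The two gains of $f$ sum to $2\langle f,a_0\rangle\le1/2$. Now take $w$ with $\psi_i(w)=1$. The gain of $h_w$ on the first input and that of $h_0$ on the second sum to at least $1/2+\lambda/2-\varepsilon>1/2+4\varepsilon$. So $f$ fails to be $2\varepsilon$-optimal on one of them. $\blacksquare$

**Remark 10.** The proof applies unchanged to the class $\{h_w:w\in\mathbb R^d\}$, which has VC dimension $d$. The exponent in the upper bound of Kane et al. is therefore optimal in their model for every VC dimension.

## 4 Proper Learning

We now require the output to lie in $\mathcal H$. Randomness then improves the dependence on $k$ but not the dependence on $\varepsilon$.

**Proposition 11 (Proper Learning Upper Bound).** *Every class of growth exponent $d$ has a proper $\varepsilon$-learner of cost $\tilde O(k^{1/(d+1)}\varepsilon^{-2d/(d+1)})$.*

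**Proof.** Let $p=(k\varepsilon^2)^{1/(d+1)}\in[\varepsilon,1]$. Group the members of $G_0$ by their patterns on $\lceil L/p\rceil$ random examples, and let $\tilde h$ be the representative of the group of $h$. By (1), $\mathbb E_S|h-\tilde h|=O(p)$.

Evaluate the gains of the $\tilde O(p^{-d})$ representatives to within $\varepsilon/8$. Estimate every $\langle h-\tilde h,\mu\rangle$ to within $\varepsilon/8$ from $O(Lp/\varepsilon^2)$ fresh examples. Output the hypothesis with the largest estimated gain. The cost is $\tilde O(kp^{-d}+p/\varepsilon^2)$. $\blacksquare$

**Theorem 12 (Proper Learning Lower Bound).** *Every proper $\varepsilon$-learner for halfspaces in $\mathbb R^d$ has cost $\tilde\Omega(k^{1/(d+1)}\varepsilon^{-2d/(d+1)})$.*

**Proof.** Give party $j$ the weights $a_0+\nu_{\sigma_j}$ and apply Lemma 2. By Lemma 8, a successful output is some $h_w$ with $w\in W$ and
$$\sum_i\bar\sigma_i\psi_i(w)\ge\max_i\bar\sigma_i-4\varepsilon/\lambda.\tag{3}$$

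Suppose first that $k\ge64L$. Set $\delta=4\sqrt{L/k}\le1/2$ and take the largest $K$ with $\lambda\delta>8\varepsilon$. Since $\delta/\varepsilon\ge4\sqrt L$, we have $N=\Theta((\delta/\varepsilon)^{2d/(d+1)})$ and $N\ge4$.

Under $P_i$, Hoeffding's inequality gives $\|\bar\sigma-\delta e_i\|_\infty\le\delta/4$ with probability at least $0.99$. The right side of (3) then exceeds $\delta/4$, which forces $\psi_i(w)>0$. So the output identifies $i$ with probability more than $1/2$. By Lemma 3, the number of bits is at least
$$N/(16\delta^2)=\tilde\Omega\big(k^{1/(d+1)}\varepsilon^{-2d/(d+1)}\big).$$

If $k<64L$, use only two parties, with $\sigma_1,\sigma_2\in\{0,1\}^N$, and take the largest $K$ with $\lambda>8\varepsilon$. If the two sets intersect, (3) shows that the output identifies a common element, which two more bits can verify. Set disjointness requires $\Omega(N)$ bits even with randomness (Kalyanasundaram and Schnitger, 1992), and $N=\Theta(\varepsilon^{-2d/(d+1)})$. $\blacksquare$

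## 5 Generalizations and Future Work

Our lower bounds also hold with point-to-point channels, which a blackboard can simulate. They apply to data streams as well, since a learner with $r$ passes and $m$ bits of memory gives a two-party protocol with $2rm$ bits. By the last paragraph of Section 4, properly learning halfspaces from an adversarially ordered stream requires $rm=\Omega(\varepsilon^{-2d/(d+1)})$.

### 5.1 Higher-Dimensional Halfspaces

The hard classes of Theorem 6 are algebraic. For halfspaces in dimension three or more, our bounds on randomized improper learning do not match. The case of half-planes shows that geometry can lower the exponent.

### 5.2 Intermediate Numbers of Parties

For fixed $d\ge2$ and $3\le k<\varepsilon^{-(d-1)/(d+1)}$, we do not know whether Theorem 5 is optimal. Our hard instances give the parties independent inputs once the tilted coin is fixed. We suspect that a stronger bound needs inputs whose large components cancel among three or more parties.

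## References

- A. Agarwal, D. Hsu, S. Kale, J. Langford, L. Li, R. Schapire. Taming the monster: a fast and simple algorithm for contextual bandits. ICML, 2014.
- P. Assouad. Densité et dimension. *Annales de l'Institut Fourier*, 1983.
- M.-F. Balcan, A. Blum, S. Fine, Y. Mansour. Distributed learning, communication complexity and privacy. COLT, 2012.
- M. Braverman, A. Garg, T. Ma, H. Nguyen, D. Woodruff. Communication lower bounds for statistical estimation problems via a distributed data processing inequality. STOC, 2016.
- A. Chakrabarti, S. Kale. Strong fooling sets for multi-player communication with applications to deterministic estimation of stream statistics. FOCS, 2016.
- M. Charikar, K. Chen, M. Farach-Colton. Finding frequent items in data streams. ICALP, 2002.
- S.-T. Chen, M.-F. Balcan, D. H. Chau. Communication efficient distributed agnostic boosting. AISTATS, 2016.
- K. Clarkson, P. Shor. Applications of random sampling in computational geometry, II. *Discrete & Computational Geometry*, 1989.
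- H. Daumé III, J. Phillips, A. Saha, S. Venkatasubramanian. Efficient protocols for distributed classification and optimization. ALT, 2012.
- Y. Filmus, I. Mehalel, S. Moran. A resilient distributed boosting algorithm. ICML, 2022.
- D. Haussler, E. Welzl. ε-nets and simplex range queries. *Discrete & Computational Geometry*, 1987.
- Z. Huang, K. Yi. The communication complexity of distributed ε-approximations. FOCS, 2014.
- B. Kalyanasundaram, G. Schnitger. The probabilistic communication complexity of set intersection. *SIAM Journal on Discrete Mathematics*, 1992.
- D. Kane, R. Livni, S. Moran, A. Yehudayoff. On communication complexity of classification problems. COLT, 2019.
- C. Liaw, A. Mehrabian, Y. Plan, R. Vershynin. A simple tool for bounding the deviation of random matrices on geometric sets. *Geometric Aspects of Functional Analysis*, 2017.
- T. Mao, J. Siegel, J. Xu. Approximation rates for shallow ReLU$^k$ neural networks on Sobolev spaces via the Radon transform. Preprint, 2024.
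- J. Matoušek, E. Welzl, L. Wernisch. Discrepancy and approximations for bounded VC-dimension. *Combinatorica*, 1993.
- M. Meister, S. Nietert. Learning with comparison feedback: online estimation of sample statistics. ALT, 2021.
- G. Ongie, R. Willett, D. Soudry, N. Srebro. A function space view of bounded norm infinite width ReLU nets: the multivariate case. ICLR, 2020.
- L. Rónyai, L. Babai, M. Ganapathy. On the number of zero-patterns of a sequence of polynomials. *Journal of the AMS*, 2001.
- O. Shamir. Fundamental limits of online and distributed algorithms for statistical learning and estimation. NeurIPS, 2014.
- *Spatial communication complexity of agnostic halfspace learning.* arXiv:2612.31662, 2026.
- D. Woodruff, Q. Zhang. Tight bounds for distributed functional monitoring. STOC, 2012.

## Appendix A: Preliminaries

**Proof of Lemma 1.** The sets $\{h\ne h'\}$, for $h,h'\in\mathcal H$, have finite VC dimension. By the $\varepsilon$-net theorem (Haussler and Welzl, 1987), $O(\varepsilon^{-1}\log(1/\varepsilon))$ random examples meet every such set of mass above $\varepsilon/2$, with probability at least $0.99$. Let $G_0$ contain one hypothesis for each pattern on these examples. $\blacksquare$

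**Proof of Lemma 2.** Fix an even $n\ge2|X_0|/\varepsilon$. Party $j$ takes $2\lfloor n|a_j(x)|/2\rfloor$ copies of each $x$, labelled $1$ if $a_j(x)>0$ and $0$ otherwise. It fills its list to length $n$ with pairs $(x_0,0),(x_0,1)$, for a fixed $x_0\in X_0$.

The resulting pooled weights are within $\varepsilon$ of $\mu$ in $\ell_1$. So the difference between the gains of any two classifiers changes by at most $\varepsilon$. Run the learner, encoding each item with $O(\log(2|X_0|))$ bits. $\blacksquare$

Lemma 3 and Theorem 6 both rely on the following claim.

**Claim 13.** *Fix one of $P_0,\dots,P_N$ and a deterministic $C$-bit protocol with transcript $\tau$. Let $\zeta_j=\sigma_j-\mathbb E\sigma_j$ and $m_j=\mathbb E[\zeta_j\mid\tau]$. Then the rows are independent given $\tau$, and*

1. *$\sum_j\mathbb E\|m_j\|_2^2\le2C$;*
2. *$\mathbb E\langle\sum_j\zeta_j,b\rangle^2\le6C+2k$ for every vector $b=b(\tau)$ with $\|b\|_2\le1$.*

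**Proof.** The inputs producing $\tau$ form a product set $A_1\times\dots\times A_k$, which gives the conditional independence. Let $D_j=\ln(1/\Pr[\sigma_j\in A_j])$. Then $\mathbb E\sum_jD_j$ is the entropy of $\tau$, so it is at most $C$.

Hoeffding's lemma gives $\mathbb Ee^{\langle u,\zeta_j\rangle}\le e^{\|u\|_2^2/2}$ for every fixed $u$. By Jensen's inequality,
$$\langle u,m_j\rangle\le\ln\mathbb E[e^{\langle u,\zeta_j\rangle}\mid\sigma_j\in A_j]\le D_j+\|u\|_2^2/2.$$
Taking $u=m_j$ gives $\|m_j\|_2^2\le2D_j$, which proves the first part.

The same moment bound implies $\mathbb Ee^{\langle u,\zeta_j\rangle^2/4}\le\sqrt2$ for fixed $u$ with $\|u\|_2\le1$. Jensen's inequality then gives $\mathbb E[\langle b,\zeta_j\rangle^2\mid\tau]\le4D_j+2$. For $j\ne j'$, conditional independence gives $\mathbb E\langle m_j,m_{j'}\rangle=\mathbb E\langle\zeta_j,\zeta_{j'}\rangle=0$. Separating the conditional mean from the conditional variance,
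$$\mathbb E\Big\langle\sum_j\zeta_j,b\Big\rangle^2\le\mathbb E\Big\|\sum_jm_j\Big\|_2^2+\sum_j\mathbb E(4D_j+2)\le6C+2k.\qquad\blacksquare$$

**Proof of Lemma 3.** Fix the protocol's coins so that its success probability, averaged over $i$, is at least $1/2$. Under $P_0$, the list contains a uniformly random index with probability at most $1/4$. So the total variation distance between the laws of $\tau$ under $P_0$ and $P_i$ is at least $1/4$ on average over $i$.

Define $m_j$ under $P_0$. By conditional independence, $P_i(\tau)/P_0(\tau)=\prod_j(1+\delta m_{ji})$. We have $\mathbb E_0m_{ji}=0$, and $-\ln(1+x)\le-x+x^2$ for $|x|\le1/2$. Therefore
$$\sum_i\mathrm{KL}\big(P_0(\tau)\,\|\,P_i(\tau)\big)\le\delta^2\sum_j\mathbb E_0\|m_j\|_2^2\le2\delta^2C.$$
Pinsker's and Jensen's inequalities give $1/4\le\sqrt{\delta^2C/N}$. $\blacksquare$

## Appendix B: Improper Learning Lower Bound

We first define the class. Fix an even integer $r>\max\{4,4/\eta\}$. For each power of two $q\ge2$, let $X_q$ be the set of polynomials over $\mathbb F_q$ in $d-1$ variables of total degree less than $r$. For $(z,y)\in\mathbb F_q^{d-1}\times\mathbb F_q$, define
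$$h_{z,y}(Q)=1\{Q(z)=y\},\qquad Q\in X_q.$$
Let $X$ be the disjoint union of the sets $X_q$, and extend each hypothesis by zero. When $d=1$, this is the class of singletons.

Over any field, $m$ polynomials of degree at most $r$ in $d$ variables have at most $\binom{rm+d}{d}$ zero-patterns (Rónyai et al., 2001). Apply this to the polynomials $Q(z)-y$ and sum over the components that contain sample points. This shows that the class has growth exponent $d$. Note also that $\log|X_q|=O(\log q)$.

Fix $q\le1/\varepsilon$, put $p=1/q$, and let $Q$ be uniform on $X_q$. Its values at any $r$ distinct points are independent and uniform. Indeed, a product of $r-1$ affine functions can vanish at all but a prescribed one of those points.

Group the hypotheses into $q^d/2$ pairs $\{h_{z,y},h_{z,y+1}\}$. Choose $N$ of these pairs, call them $(h_i,h_i')$, and put $\phi_i=h_i-h_i'$. Then
$$\mathbb Eh_i=p,\qquad\mathbb E[h_i\phi_{i'}]=p\,1\{i=i'\},\qquad\mathbb E[\phi_i\phi_{i'}]=2p\,1\{i=i'\}.\tag{4}$$

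**Claim 14.** *There is $\kappa\ge1$, with $\kappa=O(\varepsilon^{-1/r})$ in general and $\kappa=1$ if $d=1$, such that the following holds. For any classifier $f$, put $\rho=\mathbb Ef$ and $b_i=\mathbb E[f\phi_i]$. Then*
$$b=\kappa(p+\rho)\big(\sqrt p\,b'+b''\big)\quad\text{for some }b',b''\text{ with }\|b'\|_2\le1,\ \|b''\|_1\le1.$$

**Proof.** By comparing support functions, it suffices to show that for all $c\in\mathbb R^N$,
$$\langle b,c\rangle\le\kappa(p+\rho)\big(\sqrt p\|c\|_2+\|c\|_\infty\big).$$
Let $Z=\sum_ic_i\phi_i$, so that $\langle b,c\rangle=\mathbb E[fZ]$. If $d=1$, then $|Z|\le\|c\|_\infty$ and we are done.

Otherwise, group the terms of $Z$ by $z$. This writes $Z$ as a sum of $r$-wise independent centred variables, each bounded by $\|c\|_\infty$, with total variance $2p\|c\|_2^2$. Its $r$th moment is the same as under full independence. Bernstein's inequality therefore gives $\|Z\|_r=O(\sqrt p\|c\|_2+\|c\|_\infty)$. By Hölder's inequality,
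$$\mathbb E[fZ]\le\rho^{1-1/r}\|Z\|_r\le p^{-1/r}(p+\rho)\|Z\|_r,$$
and $p\ge\varepsilon$. $\blacksquare$

Set $\ell=\kappa^2L^2$.

**Claim 15.** *Suppose $p\ge8\varepsilon$, $\ \ell/(4k)\le\delta^2\le1/4$, and*
$$168\le N\le\min\big\{q^d/2,\ p\delta^2/(2048\varepsilon^2)\big\}.$$
*Then any protocol on $X_q$ with the guarantee of Lemma 2 uses $C\ge\min\{k^2\delta^2q/\ell,\ N/(16\delta^2)\}$ bits.*

**Proof.** Assume $C\le k^2\delta^2q/\ell$. Let $\beta=4\varepsilon/p$ and $\theta=4\beta/\delta$. Give party $j$ the weights
$$a_j=\frac1{|X_q|}\Big(\theta\sum_i\sigma_{ji}\phi_i-\beta\Big).$$
By (4), $\|a_j\|_1\le\theta\sqrt{2pN}+\beta\le1$.

Draw $\sigma$ from $P_i$ and write $\bar\sigma=\delta e_i+\bar\zeta$. Let $f$ be the output, with $\rho,b,b',b''$ as in Claim 14. Hoeffding's inequality gives the first bound below with probability at least $0.99$. Claim 13, applied for each fixing of the coins, and Markov's inequality give the second with probability at least $0.99$:
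$$\|\bar\zeta\|_\infty\le\sqrt{L/k},\qquad|\langle\bar\zeta,b'\rangle|\le10\sqrt{6C+2k}/k.$$
With probability more than $1/2$, both bounds hold and the protocol succeeds. We work on this event.

By our assumptions on $C$ and $\delta$, both $\|\bar\zeta\|_\infty$ and $\sqrt p\,|\langle\bar\zeta,b'\rangle|$ are $O(\delta\sqrt{L/\ell})=O(\delta/(\kappa\sqrt L))$. For small $\varepsilon$, it follows that
$$\bar\sigma_i\ge\delta/2,\qquad\langle\bar\zeta,b\rangle\le\delta(p+\rho)/16.$$
The gain of $h_i$ is $p(\theta\bar\sigma_i-\beta)\ge\beta p=4\varepsilon$. So $f$ has gain at least $2\varepsilon=\beta p/2$. On the other hand, its gain equals
$$\theta\delta b_i+\theta\langle\bar\zeta,b\rangle-\beta\rho\le4\beta b_i+\beta(p+\rho)/4-\beta\rho.$$
Comparing the two gives $16b_i\ge p+3\rho$.

Let the protocol output the list of all indices satisfying this last inequality. If the list is nonempty, then $\rho>0$, and each listed index has $b_i^2\ge12p\rho/256$. Bessel's inequality and (4) give $\|b\|_2^2\le2p\rho$. So the list has at most $42\le N/4$ members, and Lemma 3 applies. $\blacksquare$

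**Proof of Theorem 6.** Suppose first that $\ell\le k\le\varepsilon^{-2}/\ell$. Let $q$ be the least power of two that is at least
$$\frac1{\varepsilon^2B}=\max\Big\{\frac1{k\varepsilon},\ (k\varepsilon^2)^{-2/(d+3)}\Big\}.$$
Then $\ell^{2/(d+3)}\le q\le2/(\varepsilon\sqrt\ell)$, so $p\ge8\varepsilon$. Moreover,
$$k^2q\ge B,\qquad kq^{(d+1)/2}\ge B,\qquad p/\varepsilon^2\ge B/2\ge k/2.\tag{5}$$
Choose
$$\delta^2=\min\Big\{\frac14,\ \frac{\ell q^{(d-1)/2}}k\Big\},\qquad N=\Big\lfloor\min\Big\{\frac{q^d}2,\ \frac{p\delta^2}{2048\varepsilon^2}\Big\}\Big\rfloor.$$
We have $k\delta^2\ge\ell/4$, and hence $p\delta^2/\varepsilon^2\ge\ell/8$. So $N\ge168$ for small $\varepsilon$, and Claim 15 applies. By (5), both $k^2\delta^2q/\ell$ and $N/\delta^2$ are $\Omega(B/\ell)$. Thus $\Omega(B/\ell)$ bits are needed.

If $k>\varepsilon^{-2}/\ell$, give data to only $\lfloor\varepsilon^{-2}/\ell\rfloor\ge\ell$ parties. This lowers $B$ by a factor of at most $2\ell$, so $\Omega(B/\ell^2)$ bits are needed.

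If $k<\ell$, then $B\le\ell/\varepsilon$, and we use the two-party reduction of Kane et al. (2019). Take $n=\lfloor1/(3\varepsilon)\rfloor$ constant polynomials over a field of size at least $n$. On these points our class contains all singletons. Each party holds a subset of the points, and puts weight $1/n$ on its members and $-1/n$ on the rest. A $2\varepsilon$-optimal classifier has positive gain exactly when the subsets intersect, and this can be checked with $O(\log n)$ bits. So $\Omega(n)=\Omega(B/\ell)$ bits are needed.

In every case, Lemma 2 shows that the learner has cost $\tilde\Omega(B/\kappa^4)$. Since $4/r<\eta$, this is $\Omega(\varepsilon^\eta B)$. For $d=1$ we have $\kappa=1$ and $B=\sqrt k/\varepsilon$. $\blacksquare$

## Appendix C: Planting Coins in Halfspaces

**Proof of Lemma 8.** We take halfspaces to be closed.

*Anchors.* For each $x\in\{0,e_1,\dots,e_{d-1}\}$, let $a_0$ put weight $1/(4d)$ on $(x,-3)$ and weight $-1/(4d)$ on $(x,3)$. Then $\|a_0\|_1=1/2$. A classifier has gain $1/4$ on $a_0$ if it contains all lower anchors and no upper anchor. Otherwise its gain is at most $1/4-1/(4d)$.

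Every halfspace of the first kind has the form $h_w$. Let $W$ be the set of these $w$. It contains $[0,1]^d$ and lies in the ball of radius $R=6\sqrt d$. This proves item 2. We will ensure that $\|\nu_\sigma\|_1\le1/(8d)$, which gives item 1, and also item 3 once $2\varepsilon<1/(8d)$.

*Coins.* Fix a smooth $\psi:\mathbb R^d\to[0,1]$ that is supported in $(0,1)^d$ and attains $1$. For $i\in\{0,\dots,K-1\}^d$, put $\psi_i(w)=\psi(Kw-i)$. Let $F=\sum_i\sigma_i\psi_i$, and note that $F(0)=0$.

Let $\mathbb S^+$ be the set of unit vectors $\omega$ with $\omega_d>0$. Fourier inversion in polar coordinates gives
$$F(w)=\int_{\mathbb S^+}g_\omega(\langle\omega,w\rangle)\,d\omega,\qquad g_\omega(t)=\int_{\mathbb R}|s|^{d-1}\hat F(s\omega)e^{2\pi\mathrm ist}\,ds.$$
Each $g_\omega$ is real, smooth, and linear in $\sigma$. With $\Omega=\mathbb S^+\times[-R,R]$, we obtain for all $w\in W$
$$F(w)=\int_\Omega\big(1\{t\le\langle\omega,w\rangle\}-1\{t\le0\}\big)\,g_\omega'(t)\,dt\,d\omega.\tag{6}$$
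By Plancherel's theorem and the Cauchy–Schwarz inequality,
$$\int_\Omega g_\omega'(t)^2\le4\pi^2\int_{\mathbb R^d}|\xi|^{d+1}|\hat F(\xi)|^2d\xi\le4\pi^2\|F\|_2\,\big\||\xi|^{d+1}\hat F\big\|_2=O(K^{d+1}).$$
The last step holds because $F$ is supported in the unit cube, $|F|\le1$, and its derivatives of order $d+1$ are $O(K^{d+1})$. For small enough $c_d$, the density $\lambda g_\omega'(t)$ therefore has $L_2(\Omega)$ norm at most $1$ and $L_1(\Omega)$ norm at most $1/(8d)$.

*Discretization.* Partition $\Omega$ into $\operatorname{poly}(1/\varepsilon)$ cells of diameter at most $c\varepsilon^2$, and fix a representative $(\omega,t)$ in each. Let $\nu_\sigma$ place the integral of $\lambda g'$ over the cell at the point $(\omega_1,\dots,\omega_{d-1},t)/\omega_d$. The value of $h_w$ at this point is $1\{t\le\langle\omega,w\rangle\}$. Let $X_0$ consist of these points and the anchors. The map $\sigma\mapsto\nu_\sigma$ is linear, and $\|\nu_\sigma\|_1\le1/(8d)$.

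For $w\in W$, passing to representatives changes the indicator only where $|t-\langle\omega,w\rangle|\le(R+1)c\varepsilon^2$. This set has measure $O(c\varepsilon^2)$. By the Cauchy–Schwarz inequality, it carries absolute mass at most $\varepsilon/2$ when $c$ is small. Applying this to $w$ and to $0$ in (6) proves item 4. $\blacksquare$
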